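# ON THE EXISTENCE OF A DUAL FOR A MULTIPLE OBJECTIVE LINEAR FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

Weir's concept of duality requires each properly efficient value of a multiple objective problem to be a properly efficient value of its dual. For linear fractional objectives on a polytope, it is shown that such a dual exists if and only if the efficient set is closed. It is also shown that an efficient set with an interior point is closed only when it is the whole polytope. With two objectives a dual always exists. With any fixed number $k\ge 3$ of objectives, deciding whether one exists is coNP-complete.

## 1. Introduction

Weir [12] proposed a dual for the problem of maximizing several concave-convex ratios. His Theorem 11 states that a properly efficient primal solution yields a properly efficient dual solution with the same value. The last step of the proof keeps the weights of the objectives fixed, although they are variables of the dual. Later accounts, such as [2, Chapter 6], assert only that the dual solution is efficient. One may still hope to recover proper efficiency by choosing another dual.

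This paper determines when that can be done for linear fractional objectives on a polytope. No restriction is placed on the variables, objectives or constraints of the dual. A dual exists exactly when the efficient set is closed (Theorem 7). Consequently there is none if the efficient set has an interior point and some feasible point is dominated (Theorem 6 and Corollary 9). This happens on an open set of problems with three objectives and two variables. Recognizing the problems that have a dual is coNP-complete for each fixed number $k\ge3$ of objectives (Theorem 12). The closedness criterion fails once a quadratic constraint is allowed.

For these problems the efficient set is known to consist of properly efficient points [3], to be connected [14], and to be closed when there are two objectives [4]. That it need not be closed goes back to Kornbluth and Steuer [10]. As far as I know, this has been known only through examples and has not been related to duality.

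## 2. Efficiency and closedness

For vectors, $u\geqq v$ and $u>v$ are meant componentwise, and $u\ge v$ means $u\geqq v$, $u\ne v$. The norm is the maximum norm. The problem to be studied is

(LFP)  'maximize' $F(x)$ subject to $x\in S=\{x\in R^n: Ax\leqq b\}$.

Here $S$ is nonempty and bounded, and $F_i=f_i/g_i$, $i=1,\dots,k$, where $f_i,g_i$ are affine and $g_i>0$ on $S$.

A point $x_0\in S$ is efficient if no $x\in S$ has $F(x)\ge F(x_0)$. An efficient point of a maximization or minimization problem is properly efficient [5] if there is $M>0$ such that any feasible point which improves one objective by $d>0$ worsens another by at least $d/M$.

Let $E$ be the efficient set and let $Z=F(E)$. Since $E=S\cap F^{-1}(Z)$, the set $E$ is closed if and only if $Z$ is. By compactness, for each $w\in F(S)$ there is $z\in Z$ with $z\geqq w$.

The first result is known [3, 12].

**LEMMA 1.** *A value $z\in F(S)$ belongs to $Z$ if and only if there is $\lambda>0$ such that*

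$$\sum_i\lambda_i\,(f_i(x)-z_ig_i(x))\le 0\quad\text{for all }x\in S.\tag{1}$$

*Every efficient point is properly efficient.*

Proof. Since $f_i-z_ig_i=g_i(F_i-z_i)$, a point with value $z$ is efficient exactly when it is efficient for these affine objectives. That is equivalent to maximizing a positive combination of them [8]. The $g_i$ lie between positive constants on $S$, so (1) bounds each gain by a fixed multiple of the largest loss. □

We next show that near any $z\in Z$ one can move almost radially away from $z$ while staying in $Z$.

**LEMMA 2.** *For each $z\in Z$ there are $r,C>0$ with the following property. If $z'=z+\delta\in Z$ and $\|\delta\|\le r$, there are numbers $c_i$ with $|c_i-1|\le C\|\delta\|$ and points $z(\varepsilon)\in Z$ such that*

$$z_i(\varepsilon)=z_i'+\varepsilon c_i\delta_i+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

Proof. Let $\Phi$ and $\Phi'$ be the polytopes $S\cap F^{-1}(z)$ and $S\cap F^{-1}(z')$. Write $G(x)$ for the smallest face of $S$ containing $x$. The faces are compact and finite in number, so $r$ can be chosen such that every face meeting $\Phi'$ meets $\Phi$.

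For $x\in\Phi'$ we have $f_i(x)-z_ig_i(x)=\delta_ig_i(x)$. By Hoffman's theorem [7], the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Applying it to each face, we find a point of $\Phi\cap G(x)$ within $C_1\|\delta\|$ of $x$, where $C_1$ does not depend on $z'$ or $x$. Choose such points at the vertices of a triangulation of $\Phi'$ and interpolate affinely. This gives a continuous map $\pi:\Phi'\to\Phi$ with

$$\pi(x)\in G(x),\qquad \|\pi(x)-x\|\le C_1\|\delta\|.$$

The point $x+\varepsilon(x-\pi(x))$ is feasible for small $|\varepsilon|$, and the derivative of $F_i$ along this line at $x$ is

$$\eta_i(x)=\delta_i\,g_i(\pi(x))/g_i(x).$$

The factor multiplying $\delta_i$ is within $C\|\delta\|$ of $1$, for a suitable constant $C$.

Take $\lambda>0$ satisfying (1) for $z'$. The left side of (1) vanishes at each $x\in\Phi'$, and hence on $G(x)$. Evaluating it at $\pi(x)$ gives

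$$\sum_i\lambda_i\eta_i(x)g_i(x)=0.$$

For a continuous vector field $\zeta$ on the compact convex set $\Phi'$, there is $\bar x\in\Phi'$ with $\zeta(\bar x)\cdot(x-\bar x)\ge0$ for all $x\in\Phi'$ [6]. Take $\zeta(x)=\sum_i\lambda_i\eta_i(x)\nabla g_i$ and put $\eta=\eta(\bar x)$. Then

$$\sum_i\lambda_i\eta_ig_i(x)\ge0\quad\text{for all }x\in\Phi'.\tag{2}$$

Choose $x_\varepsilon\in E$ with

$$F(x_\varepsilon)=F\big(\bar x+\varepsilon(\bar x-\pi(\bar x))\big)+q(\varepsilon),\qquad q(\varepsilon)\geqq0.$$

Inequality (1) for $z'$ gives

$$\sum_i\lambda_ig_i(x_\varepsilon)q_i(\varepsilon)\le-\varepsilon\sum_i\lambda_i\eta_ig_i(x_\varepsilon)+o(\varepsilon).$$

Every cluster point of $x_\varepsilon$ has value $\geqq z'$ and so lies in $\Phi'$. By (2), therefore, $q(\varepsilon)=o(\varepsilon)$. Take $z(\varepsilon)=F(x_\varepsilon)$. □

**THEOREM 3.** *For (LFP), $E$ is closed if and only if for each $z\in Z$ there is $m>0$ such that*

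$$\max_j\,(z_j'-z_j)\ge m\,\|z'-z\|\quad\text{for all }z'\in Z.\tag{3}$$

Proof. (⇒) Fix $z\in Z$ and take $r,C$ from Lemma 2, reducing $r$ so that $Cr\le\frac12$. On $Z\setminus\{z\}$ define

$$\rho(z')=\|z'-z\|,\qquad \mu(z')=\max_j(z_j'-z_j),\qquad \Theta=\frac{\mu}{\rho\, e^{5C\rho}}.$$

These functions are continuous, and they are positive since $z$ does not dominate $z'$. Thus $\Theta$ has a lower bound $m>0$ on the compact set $\{z'\in Z:\rho\ge r\}$.

Suppose that $\Theta(z^0)<m$ for some $z^0$. Let $z'$ maximize $\rho$ on the nonempty compact set

$$Z^0=\{z'\in Z:\ \rho(z')\ge\rho(z^0),\ \Theta(z')\le\Theta(z^0)\}.$$

Write $\rho,\mu$ for the values at $z'$. Then $\rho<r$, and Lemma 2 gives

$$\rho(z(\varepsilon))\ge\rho\,[1+\varepsilon(1-C\rho)]+o(\varepsilon),\qquad \mu(z(\varepsilon))\le\mu\,[1+\varepsilon(1+C\rho)]+o(\varepsilon).$$

Hence

$$\log\Theta(z(\varepsilon))-\log\Theta(z')\le\varepsilon C\rho\,[2-5(1-C\rho)]+o(\varepsilon)\le-\tfrac12\varepsilon C\rho+o(\varepsilon).$$

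For small $\varepsilon$ the point $z(\varepsilon)$ lies in $Z^0$ and has a larger value of $\rho$ than $z'$, a contradiction. So $\Theta\ge m$ throughout, which implies (3).

(⇐) Let $w$ be in the closure of $Z$. Then $w\in F(S)$, so $z\geqq w$ for some $z\in Z$. Letting $z'\to w$ in (3) gives $w=z$. □

The next theorem shows that closedness is a severe restriction. Two lemmas on linear forms are needed. The first is suggested by Lovász's study of the sections of a family of flats by a generic hyperplane [11].

**LEMMA 4.** *Let $W_1,\dots,W_l$ be spaces of linear forms on a finite dimensional space $V$, and put*

$$\mathcal R(y)=\Big\{(r_j): r_j\in W_j,\ \sum_jr_j=0,\ r_j(y)=0\text{ for all }j\Big\}.$$

*Suppose that $\dim\mathcal R(y)$ is constant on a smooth submanifold $H$ through $x$. Let $p\in V$ and $t_j\in R$ be such that $W_j$ annihilates $p-t_jx$ for each $j$. Then for every $(r_j)\in\mathcal R(x)$, the form $\sum_jt_jr_j$ vanishes on the tangent space of $H$ at $x$.*

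Proof. Let $y(s)$ be a smooth curve in $H$ with $y(0)=x$ and $y'(0)=e$. As the dimension is constant, $(r_j)$ extends to a differentiable family $(r_j(s))\in\mathcal R(y(s))$. The derivatives $r_j'\in W_j$ at $s=0$ satisfy $\sum_jr_j'=0$ and $r_j(e)+r_j'(x)=0$. Hence

$$\sum_jt_jr_j(e)=-\sum_jt_jr_j'(x)=-\sum_jr_j'(p)=0.\qquad\square$$

A *circuit* of a matrix is a minimal dependent set of rows. It carries a linear relation which is unique up to a scalar factor. These relations span the space of all relations among the rows.

**LEMMA 5.** *Let $M(s)$ be a smooth family of matrices, let $M(0)v=0$, and put $\beta=M'(0)v$. Suppose that*

*(A) $\lambda\cdot\beta\ge0$ for every relation $\lambda\geqq0$ among the rows of $M(0)$;*

*(B) each circuit of $M(0)$ whose relation satisfies $\lambda\cdot\beta=0$ remains dependent for all $s$ near $0$.*

*Then there are vectors $v(s)\to v$ such that $M(s)v(s)\geqq0$ for small $s>0$.*

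Proof. By (A) and Farkas' lemma there is $q$ with $M(0)q+\beta\geqq0$. Let $J$ be the set of rows in which equality holds. Every relation supported in $J$ satisfies $\lambda\cdot\beta=0$. By (B), each circuit in $J$ has constant rank near $s=0$, so its relation extends continuously. The dimension of the space of relations in $J$ therefore cannot fall, and $M_J(s)$ has constant rank near $0$. In particular, its nonzero singular values are bounded away from $0$.

Since $M_J(s)(v+sq)=O(s^2)$, there is $v(s)=v+sq+O(s^2)$ in the kernel of $M_J(s)$. For $i\notin J$ and small $s>0$,

$$M_i(s)v(s)=s\,(M(0)q+\beta)_i+O(s^2)>0.\qquad\square$$

**THEOREM 6.** *If the efficient set of (LFP) is closed and has an interior point, then $E=S$.*

Proof. Suppose that $E\ne S$. We find a hypersurface separating efficient from dominated points, and then carry an improving direction across it.

*Homogeneous coordinates.* Regard $f_i,g_i$ as linear forms on $R^{n+1}$, and $F$ as a function on the open convex cone $\Omega$ generated by $(\operatorname{int}S)\times\{1\}$. Identify $E$ with the corresponding cone in $\Omega$. Both $E$ and $\Omega\setminus E$ have interior points.

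Let $K(x)$ be the matrix whose rows are the forms $K_i(x)=f_i-F_i(x)g_i$. For $x,y\in\Omega$,

$$K_i(x)y=g_i(y)\,(F_i(y)-F_i(x)),\qquad K_i(y)=K_i(x)-\frac{K_i(x)y}{g_i(y)}\,g_i.\tag{4}$$

Thus $K(x)x=0$, and $x$ is efficient if and only if $K(x)p\ge0$ has no solution $p$.

If the largest rank of $K(x)$ is $d<n$, append the objectives $\pm x_j$ for $n-d$ suitable coordinates of $R^n$, so that it becomes $n$. Points of $E$ remain efficient. At a point where the enlarged matrix has rank $n$, the $n-d$ new rows (one from each pair) are independent modulo the old ones, so a dominated point remains dominated. From now on $K$ denotes the enlarged matrix, while $E$ is unchanged. Put $W_i=\operatorname{span}\{f_i,g_i\}$ and $W_I=\sum_{i\in I}W_i$.

*The hypersurface.* Consider the following finitely many semialgebraic subsets of $\Omega$: the set $E$, the zero sets of the minors of $K$, and the traces of the subspaces $(W_I\cap W_J)^\perp$ for all index sets $I,J$. By stratification [1, Chapter 5], there is a closed semialgebraic set $N$ of codimension at least two with the following property. Each point of $\Omega\setminus N$ has a neighbourhood, divided into two sides by a smooth hypersurface $H$ through the point, in which each listed set is a union of some of these three pieces.

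Since $\Omega\setminus N$ is connected, it contains a boundary point $x$ of the closure of $\operatorname{int}E$. At this point one side of $H$ lies in $E$ and the other is disjoint from $E$. As $E$ is closed, $H\subset E$. A minor vanishing at $x$ vanishes on $H$, and a minor which is not identically zero does not vanish on either side. So, near $x$, every set of rows has constant rank on $H$, and

$$\ker K(y)=Ry\quad\text{for }y\notin H.\tag{5}$$

If a proper subspace $(W_I\cap W_J)^\perp$ contains $x$, then it contains $H$. We may therefore distinguish two cases.

Case 1: $H$ is an open subset of a hyperplane $V$ through the origin.

Case 2: $x$ lies in no proper subspace of the form $(W_I\cap W_J)^\perp$.

In Case 1 we first move $x$ slightly within $H$. We do this so that, for every index set $Q$, the space $\mathcal R(y)$ formed from the restrictions to $V$ of $W_Q$ and the $W_i$, $i\notin Q$, has constant dimension for $y\in V$ near $x$.

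In both cases, scale each pair $f_i,g_i$ so that $g_i(x)=1$, and write $a_i=K_i(x)$. Let $\nu$ be a form whose kernel is tangent to $H$ at $x$. Choose its sign, and a vector $e$ with $\nu(e)=1$, so that $y(s)=x+se$ is efficient for small $s>0$.

Call a circuit of $K(x)$ *stable* if its rows are dependent throughout $\Omega$. Near $x$, the rows of an unstable circuit are dependent exactly on $H$. It follows that

$$\nu\in\operatorname{span}\{a_i:i\in I\}\quad\text{for every unstable circuit }I.\tag{6}$$

Indeed, if $a_i(u)=0$ for all $i\in I$, then by (4) these rows do not change along $x+su$. So this line lies locally in $H$, and $\nu(u)=0$.

*A limiting direction.* Take $s_m\uparrow0$ and $p_m$ with $K(y(s_m))p_m\ge0$. Adding a multiple of $y(s_m)$, arrange that $\nu(p_m)=0$ in Case 1, and that $p_m$ is orthogonal to $y(s_m)$ in Case 2. After scaling and passing to a subsequence, $p_m\to p\neq0$.

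We have $p\notin Rx$. In Case 2 this is clear. In Case 1, if $p\in Rx$, then for large $m$ a multiple $w$ of $p_m$ lies in $H$. By (4), corresponding entries of $K(w)y(s_m)$ and $K(y(s_m))w$ have opposite signs. One of $\pm y(s_m)$ is then an improving direction at $w$, although $w$ is efficient.

In the limit $K(x)p\geqq0$, so $K(x)p=0$ because $x$ is efficient. Put $t_i=g_i(p)$ and $\beta_i=t_ia_i(e)$. Then $W_i$ annihilates $p-t_ix$. By (4),

$$K_i(y(s))=a_i-\frac{s\,a_i(e)}{g_i(y(s))}\,g_i,$$

so $\beta$ is the derivative of $K(y(s))(-p)$ at $s=0$. Apply the same formula to $p_m$, divide by $|s_m|$ and pass to the limit. This gives

$$\lambda\cdot\beta\ge0\quad\text{whenever }\lambda\geqq0\text{ and }\sum_i\lambda_ia_i\text{ vanishes at every }p_m.\tag{7}$$

It suffices to find $v(s)\to-p$ with $K(y(s))v(s)\geqq0$ for small $s>0$. By (5) and $p\notin Rx$, this product is then nonzero, contradicting the efficiency of $y(s)$.

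*Case 1.* Here $V=\ker\nu$ contains $x$ and $p$. Let $Q=\{i:t_i=0\}$ and $L=V\cap W_Q^\perp$, so that $p\in L$. The rows $K_i(y)$, $i\in Q$, vanish on $L$ for every $y$. We apply Lemma 5, with $v=-p$, to the matrix $M(s)$ formed by the other rows of $K(y(s))$, restricted to $L$.

Let $\lambda$ be a relation of $M(0)$. Then $\sum_{i\notin Q}\lambda_ia_i+\omega=0$ on $V$ for some $\omega\in W_Q$, and $\omega(x)=0$. These terms form an element of $\mathcal R(x)$. Apply Lemma 4 in $V$, with the number $0$ attached to $W_Q$. It shows that multiplying the terms by the numbers $t_i$ maps $\mathcal R(x)$ into itself. Hence so does multiplying them by any polynomial in the $t_i$, and therefore

$$\sum_{i:\,t_i=\theta}\lambda_ia_i\in R\nu\quad\text{for each }\theta\ne0.\tag{8}$$

In particular $\sum_i\lambda_ia_i$ vanishes at every $p_m$, and (A) follows from (7).

Now let $\lambda$ be the relation of a circuit $I$ of $M(0)$. By (8) and minimality, $t_i$ has a constant value $\theta\neq0$ on $I$. Also $\sum_i\lambda_ia_i=c\nu$ for some $c$, so $\lambda\cdot\beta=\theta c$. If this is zero, then $c=0$ and $I$ is a circuit of $K(x)$. The coefficients in any expression of $\nu$ through the rows in $I$ would be a relation of $M(0)$, hence a multiple of $\lambda$, giving $\nu=0$. By (6), $I$ is stable. This proves (B).

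*Case 2.* We apply Lemma 5 to $M(s)=K(y(s))$ and $v=-p$. Condition (A) follows from (7). Suppose that (B) fails, so that the relation $\lambda$ of some unstable circuit $I$ satisfies $\lambda\cdot\beta=0$.

By Lemma 4, $\sum_i\lambda_it_ia_i$ is a multiple of $\nu$. Its value at $e$ is $\lambda\cdot\beta$, so it is zero. Thus $t_i$ is constant on $I$. Subtract this constant multiple of $x$ from $p$, obtaining $p'\notin Rx$ with $K(x)p'=0$, such that $t_i'=g_i(p')$ vanishes on $I$. Then $W_I$ annihilates $p'$, so $H$ is locally invariant under translation along $p'$. In particular $x+\tau p'\in H$ for small $\tau$, and the tangent space there is again $\ker\nu$.

We claim that $t'_i$ is constant on every circuit $I'$. Let $\lambda'$ be its relation. Since $K(x+\tau p')=K(x)$, Lemma 4 at $x+\tau p'$ gives

$$\sum_i\lambda_i'\frac{t_i'}{1+\tau t_i'}\,a_i\in R\nu\quad\text{for all small }\tau.$$

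The functions $\tau\mapsto\theta/(1+\tau\theta)$, $\theta\ne0$, are linearly independent. So

$$u_\theta=\sum_{i:\,t_i'=\theta}\lambda_i'a_i\in R\nu$$

for $\theta\ne0$, and also for $\theta=0$, since the $u_\theta$ sum to zero.

Suppose that $t_i'$ takes more than one value on $I'$. By minimality the corresponding $u_\theta$ are nonzero. Any two are proportional, so by minimality again there are exactly two values $\theta_1,\theta_2$, taken on sets $I_1,I_2$. Then $\nu\in W_{I_1}\cap W_{I_2}$. Every form in this intersection annihilates $p'-\theta_1x$ and $p'-\theta_2x$, and hence $x$. This is excluded in Case 2, and the claim follows.

Let $Q=\{i:t_i'=0\}\supset I$. No circuit meets both $Q$ and its complement, so the spans of the two sets of rows meet only in $0$. By (6), $\nu$ belongs to the span of the rows in $Q$. Hence there is $e'$ with $\nu(e')=1$ and $a_i(e')=0$ for $i\notin Q$. Now

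$$K_i(x+se')p'=0\quad\text{for all }i.$$

For $i\in Q$ this holds because $W_i$ annihilates $p'$, and for $i\notin Q$ because $K_i(x+se')=a_i$. For small $s\ne0$ it contradicts (5). Thus (B) holds, and the proof is complete. □

## 3. Duality

Following Weir [12], a problem

(D)  'minimize' $\phi(u)$ subject to $u\in T$,

with arbitrary $T\subset R^\ell$ and $\phi:T\to R^k$, is called a *dual* of a maximization problem with objective $F$ if two conditions hold:

(i) $F(x)\not\ge\phi(u)$ for all feasible $x$ and $u$;

(ii) for each properly efficient primal point $x_0$ there is a properly efficient point $u_0$ of (D) with $\phi(u_0)=F(x_0)$.

Adding the primal constraints to the problem (FD) of [12], whose weights are meant to sum to one, gives

(FD′)  'minimize' $F(u)$ subject to

$$\nabla\sum_i\lambda_iF_i(u)=y^{T}A,\qquad y^{T}(b-Au)\le0,\qquad Au\leqq b,$$

$$y\geqq0,\qquad\lambda>0,\qquad\sum_i\lambda_i=1.$$

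**THEOREM 7.** *For (LFP) the following are equivalent:*

*(a) a dual exists;*

*(b) $E$ is closed;*

*(c) (FD′) is a dual.*

Proof. (a)⇒(b). By Lemma 1 and (ii), every point of $Z$ is a properly efficient value of the dual. If $M$ is the dual trade-off bound at $z$, then (3) holds with $m=\min\{1,1/M\}$. Theorem 3 applies.

(b)⇒(c). We have $\nabla F_i(u)=\nabla(f_i-F_i(u)g_i)/g_i(u)$. By Lemma 1 and linear programming duality, $u$ occurs in a feasible point of (FD′) exactly when $u\in E$. So the set of values of (FD′) is $Z$, which gives (i). By (3), every feasible point of (FD′) is properly efficient, with $M=1/m$. This gives (ii).

(c)⇒(a) is immediate. □

**COROLLARY 8.** *(LFP) has a dual if $k\le2$, or if all the objectives are affine.*

Proof. For affine objectives $E$ is a union of faces of $S$, and for $k=1$ it is plainly closed. For $k=2$ see [4], or argue as follows.

Suppose that $z^m\in Z$, $z^m\to w$, and $z\ge w$ with $z\in Z$. No feasible value is $>w$, so we may take $z_1=w_1$ and $z_2>w_2$. For large $m$, efficiency forces $z_1^m>z_1$. Move slightly from a point with value $z$ towards a point with value $z^m$. Since $F_1$ is strictly monotone on this segment, we obtain a value $>w$, a contradiction. □

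Theorems 6 and 7 together yield the main negative result.

**COROLLARY 9.** *If the efficient set of (LFP) has an interior point, then a dual exists if and only if every feasible point is efficient.* □

**EXAMPLE 10.** Let $S=[-1,1]^2$ and

$$F(x)=\Big(\frac{x_2}{2+x_1},\ -x_2,\ x_1\Big).$$

At a point with $x_2>0$ and value $z$, inequality (1) holds as an identity with $\lambda=(1,1,z_1)$. All such points are efficient, whereas $(0,0)$ is dominated by $(1,0)$. So $E$ is not closed, and no problem (D) satisfies (ii).

After $3$ is added to each objective, the hypotheses of [12, Theorem 11] hold on the open set $(-\frac32,\frac32)^2$. That theorem is therefore false, and no change of dual can repair it.

The failure is stable. At $(0,\frac12)$ the three gradients positively span $R^2$. At $(0,-\frac12)$ all three objectives have positive derivative in the direction $(1,-\frac18)$. Both properties survive small changes in the coefficients of the objectives and constraints. The first gives an interior point of $E$, and the second a dominated point. By Corollary 9, no sufficiently close problem (LFP) has a dual.

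**EXAMPLE 11.** Linearity of the constraints is needed in Theorem 7. Take the same $F$ on

$$\{x: x_1\le0,\ x_1^2\le x_2\le1\}.$$

The points with $x_2>0$ are properly efficient, by the same identity. So is the origin: only $F_1$ can gain there, and by at most the loss in $F_2$. Thus the efficient set is compact and consists of properly efficient points. However,

$$F(-s,s^2)-F(0,0)=\Big(\frac{s^2}{2-s},\,-s^2,\,-s\Big).$$

A minimization problem that takes all these values cannot have $F(0,0)$ as a properly efficient value. Hence there is no dual.

We finally show that, unless P = NP, the criterion of Theorem 7 cannot be replaced by one that is checkable in polynomial time. The polytope $P_0$ below is a deformed cube in the manner of Klee and Minty [9]. The weighted sum of iterates of the tent map is the one used by Yarotsky [13].

**THEOREM 12.** *For each fixed $k\ge3$, deciding whether (LFP) with rational data has a dual is coNP-complete. It is coNP-hard even when all but one of the objectives are affine.*

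Proof. By Theorem 7 the question is whether $E$ is closed. For hardness it suffices to treat $k=3$, since constant objectives may be added.

*Construction.* Take a 3SAT formula in $m$ variables. Put $N=3m$ and $\Lambda(s)=\min\{2s,2-2s\}$, and define

$$P_0=\{\xi\in R^{N+1}:0\le\xi_0\le1,\ \ 0\le\xi_j\le\Lambda(\xi_{j-1})\text{ for }1\le j\le N\},$$

$$\psi(\xi)=-2\xi_0+\sum_{j=1}^N4^{-j}\xi_j .$$

On $P_0$ we have $-2\le\psi\le\frac13$. Call $\xi\in P_0$ an *orbit* if $\xi_j=\Lambda(\xi_{j-1})$ for all $j$.

The function $R_l=\sum_{j=1}^l4^{-j}\Lambda^j$, where $\Lambda^j$ is the $j$th iterate, has Lipschitz constant less than $1$. So $s+R_l(s)$ is strictly increasing. Also $4R_{l+1}=\Lambda+R_l\circ\Lambda$. By induction, among the points of $P_0$ with $\xi_0=\theta$, the orbit is the only maximizer of $\psi$. The maximum

$$r(\theta)=R_N(\theta)-2\theta$$

is strictly decreasing. It is concave and piecewise affine, being the value of a parametric linear program. The coefficients of its affine pieces are integer multiples of $4^{-N}$.

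Represent the $j$th variable by $\xi_{3j-2}$ and its negation by $1-\xi_{3j-2}$. Let $P_1\subset P_0$ be given by

$$\xi_0\ge\tfrac12,\qquad\xi_{3j-1}\le\tfrac14\quad(1\le j\le m),$$

and by the requirement that the three literals of each clause have sum at least $\frac12$. The point with every $\xi_{3j-1}=\frac14$ and all other coordinates $\frac12$ lies in $P_1$.

The polytope $P_1$ contains an orbit if and only if the formula is satisfiable. On such an orbit each $\xi_{3j-2}$ is at most $\frac18$ or at least $\frac78$, and rounding satisfies every clause. Conversely, given a satisfying assignment, start from the auxiliary value $\xi_{N+1}=0$. For $j=m,\dots,1$ put $\xi_{3j}=\xi_{3j+1}/2$ and $\xi_{3j-1}=\xi_{3j+1}/4$. Put $\xi_{3j-2}=\xi_{3j+1}/8$ if the $j$th variable is false, and $\xi_{3j-2}=1-\xi_{3j+1}/8$ if it is true. Finally put $\xi_0=1-\xi_1/2$.

By Cramer's rule, the coordinates of a vertex of $P_1$ have a common denominator at most $\Delta=(N+1)!\,6^{N+1}$. Put $\gamma=4^{-N}/\Delta$ and $\varepsilon=\gamma/4$. For each affine piece $\tilde r$ of $r$ and each vertex $\xi$ of $P_1$,

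$$\tilde r(\xi_0)-\psi(\xi)=0\quad\text{or}\quad\tilde r(\xi_0)-\psi(\xi)\ge\gamma.\tag{9}$$

In the first case $\xi$ is an orbit, because $\tilde r\ge r$.

The instance is

$$S=\{(u,v,w):0\le w\le1,\ u\in(1-w)P_0,\ v\in wP_1\},$$

$$F_1=u_0+v_0,\qquad F_2=\frac{\psi(u)+(1+\varepsilon)\psi(v)}{1+\varepsilon w},\qquad F_3=w.$$

Homogenizing the inequalities of $P_0$ and $P_1$ gives a linear description of $S$, so the instance is computable in polynomial time.

*Unsatisfiable formulas.* By (9) and concavity, $r(\xi_0)-\psi(\xi)\ge\gamma$ on $P_1$. Write $f_2$ for the numerator of $F_2$. By Lemma 1, a point with value $z$ is efficient exactly when it maximizes

$$\alpha F_1+f_2+\kappa w$$

over $S$ for some $\alpha>0$ and $\kappa>-\varepsilon z_2$. Let $E'\supset E$ be the set obtained by allowing every real $\kappa$. It is a union of faces, and so is closed.

Take a point of $E'$ with value $z$ and parameters $\alpha,\kappa$. Put

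$$m_0=\max_{P_0}\,(\alpha\xi_0+\psi),\qquad m_1=\max_{P_1}\,(\alpha\xi_0+(1+\varepsilon)\psi).$$

The maximum over $S$ is $\max\{m_0,m_1+\kappa\}$. We may assume $\kappa\ge m_0-m_1$, since raising a smaller $\kappa$ to this value preserves every maximizer. If $\xi$ attains $m_1$, the orbit starting at $\xi_0$ shows that $m_0\ge m_1-\varepsilon\psi(\xi)+\gamma$. As $z_2$ is a convex combination of values of $\psi$ on $P_0$,

$$\kappa+\varepsilon z_2\ge\gamma-3\varepsilon>0.$$

Hence $E=E'$ is closed.

*Satisfiable formulas.* Let $\theta^*\ge\frac12$ be the least value of $\xi_0$ on the orbits in $P_1$. Let $\tilde r$, with slope $-\alpha<0$, be the piece of $r$ immediately to the left of $\theta^*$. Take $\theta<\theta^*$ in the interval of that piece. Write a feasible point as $u=(1-w)\xi$, $v=w\xi'$, with $\xi\in P_0$ and $\xi'\in P_1$. Then

$$\begin{aligned}&\alpha(F_1-\theta)+(1+\varepsilon w)(F_2-r(\theta))\\&\qquad=(1-w)\big[\psi(\xi)-\tilde r(\xi_0)\big]+w\big[\psi(\xi')-\tilde r(\xi_0')+\varepsilon(\psi(\xi')-r(\theta))\big].\end{aligned}$$

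The first bracket is nonpositive. The second is negative at each vertex $\xi'$ of $P_1$. Indeed, by (9), either it is at most $-\gamma+3\varepsilon$, or $\xi'$ is an orbit with $\psi(\xi')=\tilde r(\xi_0')=r(\xi'_0)\le r(\theta^*)<r(\theta)$. Being affine, it is negative throughout $P_1$.

Thus $F_1\ge\theta$ and $F_2\ge r(\theta)$ force $F=(\theta,r(\theta),0)$. This value is attained, so it lies in $Z$. Its limit as $\theta\uparrow\theta^*$ is dominated by the feasible value $(\theta^*,r(\theta^*),1)$. Hence $E$ is not closed.

*Membership in coNP.* Apply Carathéodory's theorem to the image of $S$ under $(f,g)$ in $R^{2k}$. Every value of $F$ is then attained in the convex hull $\sigma$ of at most $2k+1$ vertices of $S$.

By linear programming duality, (1) holds exactly when there is a set $B$ of $n$ independent rows of $A$ with two properties: the gradient of the left side of (1) is a nonnegative combination of these rows, and the left side is nonpositive at $A_B^{-1}b_B$. Let $Z(\sigma,B)$ be the set of $z\in F(\sigma)$ for which this holds with some $\lambda>0$. Then $Z$ is the finite union of these sets.

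So $Z$ fails to be closed exactly when, for some $\sigma,B,\sigma'$, a point in the closure of $Z(\sigma,B)$ is dominated by a point of $F(\sigma')$. The triple $(\sigma,B,\sigma')$ has polynomial size. For a given triple, the condition is a first order sentence over the reals, of polynomial length and bounded degree, whose number of variables depends only on $k$. Such sentences are decidable in polynomial time [1, Chapter 11]. □

**REMARK 13.** When $E$ is not closed, weakening the trade-off bound in (ii) does not help. There are then $z\in Z$ and $z^m\in Z$ with $z^m\to w$ and $z\ge w$. In any minimization problem taking all the values in $Z$, passing from $z$ to $z^m$ gains a fixed amount in one objective while all losses tend to zero. So the gain cannot be bounded by any function of the largest loss that tends to zero with it.
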